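# A SHORT PROOF OF THE CONDITIONAL REGRET BOUND FOR MATROID-CONSTRAINED RESTLESS BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent paper on matroid-constrained restless bandits bounds the regret of a posterior-guided policy by $T\epsilon_{\mathrm{struct}}+O(\log T)$, conditionally on regularity, gap, and coverage assumptions. We give a shorter, self-contained proof with the same assumptions and constants. Its statistical content is one elementary inequality, $\mathbb E\,e^{n(Y-p)^2}\le t+1$, where $Y$ is a draw from, or the mean of, a Beta posterior built from $n$ observations collected adaptively in $t$ rounds. One coupling and one telescoping sum finish the argument. We also reprove the paper's three-arm impossibility result for state-local scores, using an instance that can be solved by hand for every discount factor.

## 1 INTRODUCTION

In a restless multi-armed bandit (RMAB), a controller repeatedly activates some of a collection of Markov arms, all of which keep moving. The usual heuristic ranks the arms by an index of their own states (Whittle, 1988). Anonymous (2026), called the source paper below, studies RMABs in which the active set must be independent in a matroid. It shows that local scores can miss the optimal policy (its Proposition 5.1), and it proposes to compare whole sets by their Whittle continuation values. Its main theorem (its Theorem A.4) is a conditional regret bound for an online version of this rule.

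The original proof shows that well-sampled models are accurate, that accurate models reproduce the true-model decision, and that a wrong decision has bounded cost. We keep this outline, together with the source paper's estimate of the exploration bonus and its treatment of the update schedule. Table 1 lists what we replace. No result of the source paper is assumed, and the only inequalities we quote are those of Markov and Jensen and the arithmetic–geometric mean inequality.

| Step | Source paper | This paper |
|---|---|---|
| Model accuracy | Hoeffding for frequencies indexed by visit number; the beta–binomial identity and Hoeffding again for draws; a bias bound for the mean; recombination of the three errors | One moment inequality, proved directly |
| Score perturbation | Expansion of product kernels; reward shift; perturbed evaluation equations; passage from values to scores | One coupling |
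| Regret | Two telescoping arguments | One identity |
| Impossibility result | Exact rational evaluation of an MDP with 56 state-action pairs | Two cases, solved by hand |

Table 1: Ingredients of the two proofs.

The main saving is in the first row. We average over the data and the posterior draw together. The empirical frequency then never appears, and adaptive sampling needs no separate treatment.

## 2 RELATED WORK

**Limits of index policies.** Guha et al. (2010) and Ortner et al. (2012) show that index policies can be suboptimal for partially observed arms. Yu et al. (2018) give a three-arm deadline-scheduling example. The binary-state, rank-two statement is due to the source paper, as is the idea of forcing one score to take both signs. Our contribution here is a simpler instance.

**Posterior concentration.** The source paper controls Beta draws through binomial tails, as is standard for Thompson sampling (Agrawal & Goyal, 2012). Our argument is closer to the use of likelihood affinities in Bayesian consistency (Walker & Hjort, 2001; Zhang, 2006). It combines two classical devices. One is the change of measure to the normalized geometric mean of two distributions (Bhattacharyya, 1943; Chernoff, 1952). The other is that a Bernoulli likelihood is at most $n+1$ times its integral (Cesa-Bianchi & Lugosi, 2006, Chapter 9). For a fixed sample size, the law of the draw that we study is the Bernstein–Durrmeyer kernel (Mowzer, 2023).

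**Model error and policy value.** Our perturbation estimate is a case of the simulation lemma (Kearns & Singh, 2002). The coupling proof is a probabilistic form of the overlap argument of Lobel & Parr (2024). The telescoping identity is the finite-horizon performance difference lemma (see Kakade & Langford, 2002). Both are proved where they are used.

We assemble these ideas into a simpler proof of a known theorem. The only earlier proof of that theorem known to us is the one in the source paper.

## 3 PROBLEM SETTING

### 3.1 Binary Arms under a Matroid Constraint

There are $N$ arms with states $s_i\in\{0,1\}$. An action is an independent set $A$ of a matroid on $\{1,\dots,N\}$, and $a_i=\mathbb 1\{i\in A\}$. The reward $R(\mathbf s,A)=\sum_iR_i(s_i,a_i)$ is known, and $D_R:=\max R-\min R$.

A *row* is a triple $r=(i,s,a)$, so there are $q=4N$ rows. A model $P=(p_r)$ gives the probability $p_r$ that arm $i$ moves to state 1 from state $s$ under action $a$. Given the joint state and action, the arms move independently. The largest $\ell_1$ distance between corresponding rows of two models is

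$$d_{\mathrm{row}}(P',P)=2\max_r|p'_r-p_r|.$$

Planning uses a discount factor $\gamma\in(0,1)$. Regret is measured with the undiscounted reward $J_T(\pi):=\mathbb E_\pi\sum_{t<T}R(\mathbf s_t,A_t)$, under the true model $P$ and a fixed initial law. The history at round $t$ is $\mathcal H_t=(\mathbf s_0,A_0,\dots,A_{t-1},\mathbf s_t)$.

### 3.2 Local Scores and the Whittle Policy

Given one score per arm, the *greedy selector* scans the arms of positive score from highest to lowest, with ties resolved by arm number. It keeps each arm that leaves the set independent. The class $\Pi_0$ consists of the policies obtained from scores of the form $d_i(s_i)$.

Consider arm $i$ alone, with a charge $w$ per activation. The arm is *indexable* if, in each state $s$, passivity is optimal exactly when $w$ is at least some threshold $W_i^P(s)$. The Whittle policy $\pi_P^W$ applies the greedy selector to these thresholds. As in the source paper, all models given to the Whittle policy are taken to be indexable.

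## 4 THE CONTINUATION-BASED RULE

This section restates the source paper's algorithm.

### 4.1 Known Dynamics

Let $F_P(\mathbf s,A)$ be the expected discounted reward, in model $P$, of playing $A$ at $\mathbf s$ and following $\pi_P^W$ afterwards. The rule has two stages.

1. **Construction.** Start from $G=\emptyset$. Find the feasible addition $i$ that maximizes $F_P(\mathbf s,G\cup\{i\})$. If this value strictly exceeds $F_P(\mathbf s,G)$, add $i$ and repeat. Otherwise, or if no addition is feasible, stop.
2. **Correction.** Maximize $F_P(\mathbf s,\cdot)$ over $\mathcal N(G)$, which consists of $G$ and the independent sets one addition, deletion, or swap away from it.

Ties follow fixed orders, with $G$ first in the correction. The output $f(\mathbf s)$ under the true model defines the *frozen policy* $f$.

### 4.2 Unknown Dynamics

The online policy $\pi^{\mathrm{on}}$ has parameters $M\ge2$ and $\beta>0$, and it stores models $P^{(0)},\dots,P^{(M)}$. It updates them at round 0 and whenever the observation count of a row reaches a power of two.

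A row observed $n$ times, with $j$ transitions to state 1, has posterior $\mathrm{Beta}(j+1,n-j+1)$. At an update, the plugin model $P^{(0)}$ receives the posterior means, and the other $M$ models receive fresh independent posterior draws. The *committed count* $n_r(t)$ is the number of observations of row $r$ behind the models stored at round $t$.

At round $t$, the policy runs the construction with $F_{P^{(0)}}$ to obtain $G_t$. For $A\in\mathcal N(G_t)$ it computes

$$m^{(k)}(A):=F_{P^{(k)}}(\mathbf s_t,A)-F_{P^{(k)}}(\mathbf s_t,G_t),\qquad 0\le k\le M.$$

Let $\overline m$ and $\sigma$ be the mean and sample standard deviation, with denominator $M-1$, of $m^{(1)},\dots,m^{(M)}$. Under the same tie order as before, the action $A_t$ maximizes

$$U_t(A):=m^{(0)}(A)+\big|\overline m(A)-m^{(0)}(A)\big|+\beta\sigma(A)\tag{1}$$

over $\mathcal N(G_t)$. In particular, $U_t(G_t)=0$.

## 5 REPRESENTATION AND DECISION STABILITY

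### 5.1 A Counterexample Solved by Hand

The following result is independent of the regret analysis. Taking $\gamma=19/20$ gives Proposition 5.1 of the source paper.

**Proposition 5.1.** *For every $\gamma\in(0,1)$, some three-arm binary RMAB with constraint $|A|\le2$ has a unique optimal policy, and this policy lies outside $\Pi_0$.*

*Proof.* Passive arms earn nothing. Activating arm $i$ earns $-\gamma$ in state 0 and $i$ in state 1. The transitions are

$$s_1'=\max(s_1,a_1),\qquad s_2'=1,\qquad s_3'=s_3.$$

Suppose $s_3=1$. Whatever is played now, the set $\{2,3\}$ earns the largest possible reward, 5, in every later round. The optimal action therefore maximizes the immediate reward. It is unique: take all arms in state 1, omitting arm 1 if there are three.

Suppose $s_3=0$, and drop the constraint, so that the arms decouple. Arms 2 and 3 are unaffected by actions and should be active exactly in state 1. Thus arm 3 is never used. Arm 1 should be active in state 1. From state 0, first activating it after $k$ rounds is worth

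$$\gamma^k\Big(-\gamma+\frac{\gamma}{1-\gamma}\Big)=\frac{\gamma^{k+2}}{1-\gamma}>0,$$

so it should be activated at once. This unique unconstrained optimum uses at most two arms, so it is also the unique constrained optimum.

The optimal actions at $(0,0,0)$ and $(0,0,1)$ are therefore $\{1\}$ and $\{3\}$. The first forces $d_1(0)>0$. The second omits arm 1 while a slot is free, which forces $d_1(0)\le0$. □

Appendix A shows that the instance is indexable and also recovers the source paper's separation between local and contextual scores.

### 5.2 Model Error and Decision Preservation

Under the true model, the rule makes three kinds of comparison:

- signs and orderings of the Whittle indices used by $\pi_P^W$;
- ranking and stopping comparisons in the construction;
- comparisons of the selected correction with its competitors.

Let $g_W,g_{\mathrm{con}},g_{\mathrm{move}}>0$ be the smallest nonzero gaps of these three kinds over all joint states. The source paper assumes that the following hold for some $\rho>0$ and $L_W<\infty$.

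**(A1) Regularity.** If $d_{\mathrm{row}}(P',P)\le\rho$, then $|W_i^{P'}(s)-W_i^P(s)|\le L_W\,d_{\mathrm{row}}(P',P)$ for all $i,s$.

**(A2) Tie stability.** A comparison that is tied under $P$ keeps its outcome when the models used are within distance $\rho$ of $P$.

For a tie in the correction stage, (A2) refers to the comparison that the online rule actually makes, namely between values of $U_t$. The original proof needs this reading too, since an error bound cannot settle a tie. The case does not arise when the selected correction is strictly best.

We use the source paper's constants, with division by zero read as $+\infty$:

$$C:=\frac{2\gamma ND_R}{(1-\gamma)^2},\qquad \kappa:=3+\beta\sqrt{\frac M{M-1}},\qquad x_\star:=\min\Big\{\frac14,\frac\rho4,\frac{g_W}{8L_W},\frac{g_{\mathrm{con}}}{4C},\frac{g_{\mathrm{move}}}{4\kappa C}\Big\}.$$

**Lemma 5.2 (Decision preservation).** *Assume (A1) and (A2). If all $M+1$ models stored at round $t$ are within distance $x_\star$ of $P$, then $A_t=f(\mathbf s_t)$.*

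*Proof.* Let $P'$ be a stored model. Each of its indices is within $g_W/8$ of the true one, so $\pi^W_{P'}=\pi^W_P$, with ties covered by (A2).

In both models, start at $\mathbf s$, play $A$, and then follow this common policy. Drive the two runs with the same independent uniform variables, one per arm and step: an arm moves to state 1 when its variable is below the row parameter. While the runs agree, each arm separates them with probability at most $x_\star/2$ per step. After $u$ steps they differ with probability at most $uNx_\star/2$. Hence

$$|F_{P'}(\mathbf s,A)-F_P(\mathbf s,A)|\le D_R\sum_{u\ge1}\gamma^u\,\frac{uNx_\star}{2}=\frac{Cx_\star}{4}.$$

A difference of two scores thus moves by at most $\eta:=Cx_\star/2\le g_{\mathrm{con}}/8$. Every construction comparison keeps its outcome, so $G_t$ is the set constructed under $P$.

Fix $A\in\mathcal N(G_t)$ and put $m:=F_P(\mathbf s_t,A)-F_P(\mathbf s_t,G_t)$. Each $m^{(k)}$, and hence $\overline m$, is within $\eta$ of $m$. Also $(M-1)\sigma^2\le\sum_{k=1}^M(m^{(k)}-m)^2\le M\eta^2$, because the mean minimizes the sum of squared deviations. By (1),

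$$|U_t(A)-m|\le\eta+2\eta+\beta\eta\sqrt{\tfrac M{M-1}}=\kappa\eta\le g_{\mathrm{move}}/8.$$

So $f(\mathbf s_t)$ still wins every strict comparison, and it wins the tied ones by (A2). □

## 6 CONDITIONAL REGRET ANALYSIS

### 6.1 One Inequality for Means and Draws

**Lemma 6.1 (Exponential moment).** *Fix a round $t$ and a row with true parameter $p\in[0,1]$. Let $n$ be the random number of observations of that row in $\mathcal H_t$. Let $Y$ be either a fresh draw from its posterior given $\mathcal H_t$ or the mean of that posterior. Then*

$$\mathbb E\,e^{n(Y-p)^2}\le t+1.$$

*Proof.* The function $y\mapsto e^{n(y-p)^2}$ is convex. By Jensen's inequality given $\mathcal H_t$, it suffices to treat the draw.

For a history $\omega$ of length $t$, let $n=n(\omega)\le t$ count the observations of the row, and let $j=j(\omega)$ count those leading to state 1. Put $\ell_\omega(y):=y^j(1-y)^{n-j}$, with $0^0=1$. The posterior density is $(n+1)\binom nj\ell_\omega(y)$.

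If the row's parameter were $z$, the history would have probability $w_\omega\ell_\omega(z)$. Here $w_\omega\ge0$ collects the initial law, the transitions of the other rows, and the probability that the learner answers the states in $\omega$ with the actions in $\omega$. None of these depends on $z$. Therefore

$$\sum_\omega w_\omega\ell_\omega(z)=1\qquad\text{for every }z\in[0,1].\tag{2}$$

Fix $y\in(0,1)$, and set $B:=\sqrt{py}+\sqrt{(1-p)(1-y)}>0$ and $z:=\sqrt{py}/B$. Then $py=(Bz)^2$ and $(1-p)(1-y)=(B(1-z))^2$, so

$$\ell_\omega(p)\,\ell_\omega(y)=B^{2n}\ell_\omega(z)^2.$$

The arithmetic–geometric mean inequality, applied to the cross term of $B^2$, gives

$$B^2\le py+(1-p)(1-y)+p(1-p)+y(1-y)=1-(y-p)^2\le e^{-(y-p)^2}.$$

Since the binomial probability $\binom nj\ell_\omega(z)$ is at most 1,

$$\ell_\omega(p)\cdot(n+1)\tbinom nj\ell_\omega(y)\cdot e^{n(y-p)^2}\le(n+1)\tbinom nj\ell_\omega(z)^2\le(t+1)\,\ell_\omega(z).$$

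Multiply by $w_\omega$ and sum over $\omega$. The number $z$ does not depend on $\omega$, so the right side becomes $t+1$ by (2). Integrating over $y$ turns the left side into $\mathbb E\,e^{n(Y-p)^2}$. □

### 6.2 The Regret Bound

Let $v_h$ be the undiscounted $h$-step value of $f$, with $v_0=0$. The remaining standing assumption is the following.

**(A3) Bounded span.** $H_f:=\sup_{h\ge0}(\max v_h-\min v_h)<\infty$.

Put $L_f:=D_R+H_f$, and define

$$\alpha_h(\mathbf s,A):=R(\mathbf s,A)+\mathbb E_P[v_{h-1}(\mathbf s')\mid\mathbf s,A]-v_h(\mathbf s),\qquad \epsilon_{\mathrm{struct}}:=\sup_{h\ge1,\,\mathbf s,\,A}\alpha_h(\mathbf s,A).$$

The regret is $\mathcal R_T^\star:=\max_\pi J_T(\pi)-J_T(\pi^{\mathrm{on}})$, where the maximum includes history-dependent policies. For $\delta\in(0,1)$, set

$$L_T:=\log\frac{8(M+1)q(T+1)}{\delta},\qquad n_\star:=\Big\lceil\max\Big\{1,\frac{8L_T}{x_\star^2},\frac4{x_\star}\Big\}\Big\rceil.$$

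Let $H_T(n)$ be the number of rounds $t<T$ with $\min_r n_r(t)<n$.

**Theorem 6.2 (Conditional regret; Anonymous, 2026, Theorem A.4).** *Under (A1)–(A3),*

$$J_T(f)-J_T(\pi^{\mathrm{on}})\le L_f\{\mathbb E[H_T(n_\star)]+\delta T\},\tag{3}$$

$$\mathcal R_T^\star\le T\epsilon_{\mathrm{struct}}+L_f\{\mathbb E[H_T(n_\star)]+\delta T\}.\tag{4}$$

*Suppose also that, for some $c>0$ and $t_0\ge0$, with probability at least $1-\delta_{\mathrm{cov}}$ every row has been observed at least $2n_\star$ times by round $t_1:=t_0+\lceil2n_\star/c\rceil$. Then*

$$\mathcal R_T^\star\le T\epsilon_{\mathrm{struct}}+L_f\{\min(T,t_1+1)+(\delta+\delta_{\mathrm{cov}})T\}.\tag{5}$$

*If $t_0=O(\log T)$, $\delta=\delta_{\mathrm{cov}}=T^{-2}$, and the other parameters are fixed, then $\mathcal R_T^\star\le T\epsilon_{\mathrm{struct}}+O(\log T)$.*

*Proof.* **Number of mistakes.** Call a triple $(t,r,k)$, with $0\le t\le T$ and $0\le k\le M$, *bad* if $t$ is an update round, $n_r(t)\ge n_\star$, and the new entry satisfies $|p_r^{(k)}-p_r|>x_\star/2$. Whether $t$ is an update round is determined by $\mathcal H_t$. When it is one, the new entry is a variable $Y$ as in Lemma 6.1, with $n=n_r(t)$.

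A bad triple has $n(Y-p_r)^2\ge n_\star x_\star^2/4\ge2L_T$. By Markov's inequality, each triple is bad with probability at most $(T+1)e^{-2L_T}$. Hence

$$\Pr(\text{some triple is bad})\le(M+1)q(T+1)^2e^{-2L_T}=\frac{\delta^2}{64(M+1)q}\le\delta.\tag{6}$$

If no triple is bad, Lemma 5.2 gives $A_t=f(\mathbf s_t)$ whenever $\min_rn_r(t)\ge n_\star$. Therefore

$$\mathbb E\sum_{t<T}\mathbb 1\{A_t\ne f(\mathbf s_t)\}\le\mathbb E[H_T(n_\star)]+\delta T.\tag{7}$$

**Cost of mistakes.** For every policy $\pi$, the value terms telescope:

$$J_T(\pi)-J_T(f)=\mathbb E_\pi\sum_{t<T}\alpha_{T-t}(\mathbf s_t,A_t).\tag{8}$$

We have $\alpha_h(\mathbf s,f(\mathbf s))=0$. Changing the action alters the reward by at most $D_R$ and the expectation of $v_{h-1}$ by at most $H_f$. Thus

$$-L_f\,\mathbb 1\{A\ne f(\mathbf s)\}\le\alpha_h(\mathbf s,A)\le\epsilon_{\mathrm{struct}}.$$

Insert the lower bound in (8) with $\pi=\pi^{\mathrm{on}}$ and apply (7) to obtain (3). The upper bound gives $J_T(\pi)-J_T(f)\le T\epsilon_{\mathrm{struct}}$ for every $\pi$, and (4) follows.

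**Coverage.** A row observed $2n_\star$ times has passed a power of two in $[n_\star,2n_\star)$ and triggered an update there. Its committed count is therefore at least $n_\star$. So $H_T(n_\star)\le\min(T,t_1+1)$ on the coverage event, and $H_T(n_\star)\le T$ always. Substituting in (4) gives (5). Finally, $\delta=T^{-2}$ gives $n_\star=O(\log T)$, so $t_1=O(\log T)$. □

The original statement takes simultaneous accuracy of the models as a hypothesis and verifies it in a separate lemma. Inequality (6) proves it at the same radius and sample threshold, with a smaller failure probability. The Beta posteriors enter only through (6), so the rest of the proof applies to any stored models that satisfy that hypothesis.

## 7 CONCLUSION

The conditional regret theorem follows, with its original constants, from a moment inequality, a coupling, and a telescoping sum. The failure of state-local scores can be seen in a deterministic instance at every discount factor. The scope of the guarantee is unchanged. Coverage remains an assumption, continuation values are computed exactly, and the bound is linear in $T$ when $\epsilon_{\mathrm{struct}}>0$.

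## APPENDIX

## A FURTHER PROPERTIES OF THE COUNTEREXAMPLE

### A.1 Indexability

Arms 2 and 3 are unaffected by actions, so $W_i(0)=-\gamma$ and $W_i(1)=i$ for $i=2,3$. State 1 of arm 1 is absorbing, so $W_1(1)=1$. In state 0, with charge $w$, activating arm 1 is worth

$$u(w)=-\gamma-w+\frac{\gamma\max(1-w,0)}{1-\gamma}.$$

Passivity earns nothing and leaves the state unchanged, so it is optimal exactly when $u(w)\le0$. The function $u$ is strictly decreasing and vanishes at $\gamma^2$. All three arms are therefore indexable, with $W_1(0)=\gamma^2$.

### A.2 Contextual Scores

The source paper's class $\Pi_1\supseteq\Pi_0$ allows the score of an arm to depend on additional quantities. One of them is the largest total Whittle index of a feasible set that avoids the arm. For arm 1 in our instance, this quantity is $O=2s_2+3s_3$, and $O\ge3$ exactly when $s_3=1$.

Give arms 2 and 3 their Whittle indices as scores. Give arm 1 the score $-1$ if $s_1=0$ and $O\ge3$, and the score $1$ otherwise. When $s_3=0$, the selector takes arm 1, together with arm 2 if $s_2=1$. When $s_3=1$, it takes the arms in state 1, omitting arm 1 if there are three. This is the optimal policy, so $\Pi_0\subsetneq\Pi_1$ for this instance.

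### A.3 Positive Transition Probabilities

Optimal action values are continuous in $P$, being maxima of finitely many continuous policy values. The optimal action is unique at each of the eight states, so it survives all sufficiently small perturbations. Proposition 5.1 therefore also holds with every transition probability rational and strictly between 0 and 1.
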